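# A Cube-Root Law for Classify-Then-Compress Coding of Smooth Composite Sources with Squared-Error Codecs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classify-then-compress (CTC) coding lets ordinary mean-squared-error (MSE) codecs meet different distortion constraints on the hidden subsources of a composite source. We find the high-resolution rate loss of this architecture under the best classifier. We consider smooth sources on $\mathbb R^k$, including Gaussian mixtures, and squared-error criteria whose ideal noise profile $\sigma(x)$ is bounded. Time sharing is allowed. When the distortion levels are scaled by $t\to0$, the least loss over all classifiers and all MSE codecs with memoryless codebook distributions is
$$(9k\kappa^2/16)^{1/3}\,E\big[|\nabla\sigma(X)|^{2/3}\big]\,t^{1/3}+o(t^{1/3}),$$
where $\kappa\in(0.58,0.96)$ is a universal constant. Codecs that are MSE-optimal for their classes attain it. If $\sigma$ is not constant, the least loss with $K$ classes has order $K^{-2}+t^{1/3}$. Hence no fixed classifier has vanishing loss, and order $t^{-1/6}$ classes are needed to reach the optimal order, even for two subsources. Finally, classifying a first-stage reproduction instead of the source reduces the loss to $O(t^{1/2})$.

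## I. Introduction

A composite source draws each symbol $X$ from one of several subsources, according to a state $S$ that the encoder does not see [2]. The subsources may differ in importance, as the foreground and background of an image do. Liu, Poor, Song, and Zhang [1] expressed this through subsource-dependent fidelity criteria and found the rate-distortion (RD) function $R^*$.

They also studied classify-then-compress (CTC) coding, in which symbols are labeled, the labels are sent losslessly, and each class is compressed on its own. For a fixed classifier, they showed that reproducing the labels causes a loss, and gave conditions under which the loss vanishes at small distortion. They left the design of practical CTC codes open.

The first design question is which classifier to use. In [1], the code of each class may be optimized against all the criteria, so a single class already attains $R^*$. In practice one classifies in order to avoid building such a code. Each class is handed to an ordinary codec, which minimizes mean-squared error (MSE) at a chosen quality and knows nothing about subsources. We call this *modular* CTC coding. With perfect classification the restriction costs nothing [1, Theorem 5]. When the subsources overlap, it matters.

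In this paper, we solve the design problem for modular CTC coding at high resolution, for smooth sources with a bounded ideal noise profile. When the profile is not constant, the conclusions are as follows.

1. The least loss is asymptotic to a constant times the cube root of the distortion. We give a formula for the constant and construct classifiers that attain it.
2. Every fixed classifier, including the maximum a posteriori classifier, has a loss bounded away from zero. The number of classes must grow with the resolution, however few subsources there are.
3. Codecs of the same kind achieve a strictly better exponent if the labels are computed from a coarse reproduction and never sent.

The main difficulty is the converse. Classes are arbitrary measurable sets, which may be as fine as the coding noise, and each has an arbitrary codebook distribution. We split the loss exactly into a label term and a mismatch term. Our key tool is a dual bound on the label term, built by contracting every line section of every class onto an interval.

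The rest of this section covers related works and notation. Section II gives definitions, Section III states the results, Section IV outlines the proofs, and Section V concludes. The appendices contain the complete proofs.

### A. Related Works

Subsource-dependent criteria reduce to input-weighted distortion measures [1, Corollary 2]. Linder and Zamir [4] found the high-resolution RD function for such measures, and our benchmark (6) is a case of their formula. Companding also lets an MSE codec serve a weighted measure, but in dimension two or more an optimal compander exists only for special weights [5]. Martinian, Wornell, and Zamir [6] showed that the decoder often need not know the weights, provided that the encoder uses them in its search. The codecs studied here do not use them.

Classified quantization appears in [7], and with class-dependent weights in [8]. Recent work on Gaussian mixtures analyzes hard labels [9], [10] and labels sampled from the posterior [11]. The scheme of [11] is exactly optimal at small distortion. These three works use one unweighted MSE constraint, for which the ideal noise profile is constant and the tradeoff studied here does not arise. We know of no earlier result that determines the order of the loss over all classifiers under subsource-dependent criteria.

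Our codec model is the usual description of random codebooks [12], and Lemma 1 is classical [2], [3]. Balancing interface area against squared approximation error is the idea of the Mumford–Shah model [13]. Our lower bound on $\kappa$ adapts a device from the theory of phase transitions [14]. The scheme of Theorem 3 combines backward adaptation [15] with successive refinement [16].

### B. Notation

Logarithms are natural and rates are in nats per symbol. Relative entropy is written $\mathrm{KL}$. The vector $N$ is standard Gaussian, $\varphi_v$ is the density of $vN$ in the dimension at hand, and $\varphi=\varphi_1$. For a set, $|\cdot|$ is Lebesgue measure. The letter $C$ denotes a constant and $P(x)$ a polynomial in $|x|$ with positive coefficients. Both may change from line to line. For $a\ge0$ and $b>0$, we put
$$\Psi(a,b)=a\log(a/b)-a+b\ \ge\ (\sqrt a-\sqrt b)^2 .$$

## II. Definitions

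### A. Sources and Fidelity Criteria

The source is memoryless with generic pair $(S,X)$, where $X\in\mathbb R^k$ has density $p$. For each $\lambda$ in a finite set $\Lambda$, let $\mathcal S_\lambda$ be a set of states of positive probability, and put
$$a_\lambda(x)=\Pr[S\in\mathcal S_\lambda\mid X=x]/\Pr[S\in\mathcal S_\lambda].$$
A reproduction $Y$ with $S\leftrightarrow X\leftrightarrow Y$ meets the criteria at levels $\varepsilon^2D$ if
$$E\big[|X-Y|^2\mid S\in\mathcal S_\lambda\big]=E\big[a_\lambda(X)|X-Y|^2\big]\le\varepsilon^2D(\lambda),\qquad\lambda\in\Lambda.\tag{1}$$
We fix $D$ and let $\varepsilon\to0$. The scale $t$ in the abstract is $\varepsilon^2$. Two assumptions hold throughout.

**(A1)** The density $p$ is positive and $X$ has moments of all orders. The functions $\log p$ and $a_\lambda$ are continuously differentiable with polynomially bounded gradients.

**(A2)** There are $\mu_\lambda\ge0$ such that $w=\sum_\lambda\mu_\lambda a_\lambda$ is bounded away from zero and $\sigma=w^{-1/2}$ satisfies $kE[a_\lambda(X)\sigma(X)^2]\le D(\lambda)$, with equality whenever $\mu_\lambda>0$.

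We call $\sigma$ the *ideal noise profile*, since (A2) is the Kuhn–Tucker condition for maximizing $E\log\sigma(X)$ under these inequalities. Its values lie in an interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, and $|\nabla\sigma|\le P$. Also, $\sum_\lambda\mu_\lambda D(\lambda)=k$.

Any finite number of nondegenerate Gaussian subsources satisfies (A1). If the sets $\mathcal S_\lambda$ cover all states, then every choice of positive multipliers gives levels $D(\lambda)=kE[a_\lambda/w]$ that satisfy (A2).

### B. MSE Codecs and Modular CTC Coding

**Definition 1.** An *MSE codec* is a pair $(Q,v)$ of a probability measure on $\mathbb R^k$ and a scale $v\in(0,\infty]$. Its test channel is
$$W_{Q,v}(dy|x)\propto e^{-|x-y|^2/(2v^2)}Q(dy),$$
and its rate on an input $X$ is $E\,\mathrm{KL}(W_{Q,v}(\cdot|X)\|Q)$. It is *matched* to $X$ if its rate and MSE lie on the classical MSE RD curve of $X$.

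This is the single-letter description of a codebook drawn i.i.d. from $Q$ and searched for the nearest codeword [12]. The next lemma shows that it includes every MSE-optimal test channel.

**Lemma 1.** Let $X$ have a density and a finite second moment.

1. For $v<\infty$, some $Q$ minimizes $-E\log(Q*\varphi_v)(X)$. The codec $(Q,v)$ is matched, and $E[\varphi_v(X-y)/(Q*\varphi_v)(X)]\le1$ for all $y$.
2. Every test channel that attains the MSE RD function at a finite positive distortion is the test channel of a matched codec.

**Definition 2.** A *modular CTC system* consists of a measurable classifier $c$ with finitely many values and an MSE codec $(Q_u,\varepsilon s_u)$ for each class $A_u=c^{-1}(u)$. With $U=c(X)$, its test channel and rate are
$$W(\cdot|x)=W_{Q_{c(x)},\,\varepsilon s_{c(x)}}(\cdot|x),\qquad R=H(U)+E\,\mathrm{KL}(W(\cdot|X)\|Q_U).\tag{2}$$
It is *matched* if each codec is matched to the law of $X$ given its class. Classes of probability zero are ignored.

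### C. RD Functions

As in [1], $R^*(\varepsilon^2D)$ is the infimum of $I(X;Y)$ subject to (1). We allow time sharing among finitely many modular systems, which averages their rates and distortions. Let $R^{\mathrm M}_K(\varepsilon^2D)$ be the infimum of the resulting rate subject to (1) when each system has at most $K$ classes. Let $R^{\mathrm M}=\inf_KR^{\mathrm M}_K$.

Our theorems concern these single-letter functions. Their converse parts also apply to MSE-optimal block codes of any construction. Indeed, fix a classifier, and suppose that the rate and MSE of each class code converge to a point on the RD curve of its class. The laws of a uniformly chosen symbol and its reproduction are tight. By the usual converse and lower semicontinuity, every limit point attains the MSE RD function, so it comes from a matched codec by Lemma 1. The distortions in (1) are also lower semicontinuous. Hence such codes cannot beat $R^{\mathrm M}$.

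## III. Main Results

### A. The Cube-Root Law

The universal constant comes from the uniform source on an interval. For $\ell>0$, define
$$\gamma(\ell)=\min_Q\int_0^\ell-\log(Q*\varphi)(z)\,dz,\tag{3}$$
where $Q$ ranges over measures of mass $\ell$ on $\mathbb R$. Put $\gamma(0)=0$.

**Lemma 2.** The ratio $\gamma(\ell)/\ell$ is non-increasing. The limit $\kappa=\lim_{\ell\to\infty}\gamma(\ell)$ exists, and $0.58<\kappa<0.96$.

**Theorem 1.** Under (A1) and (A2),
$$\lim_{\varepsilon\to0}\frac{R^{\mathrm M}(\varepsilon^2D)-R^*(\varepsilon^2D)}{\varepsilon^{2/3}}=C_*:=\Big(\frac{9k\kappa^2}{16}\Big)^{1/3}E\big[|\nabla\sigma(X)|^{2/3}\big].\tag{4}$$
The limit is unchanged if only matched systems are allowed.

The classifiers in our proof cut space into thin plates perpendicular to $\nabla\sigma$. Near $x$, the plates have thickness
$$\sigma(x)\Big(\frac{6\kappa\varepsilon}{k|\nabla\sigma(x)|^2}\Big)^{1/3}.\tag{5}$$
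Two thirds of their loss is due to labels. The other third is due to using one noise level in a whole class.

### B. The Number of Classes

**Theorem 2.** Assume (A1) and (A2), and let $\sigma$ be non-constant. There are $C_1,C_2,\varepsilon_0>0$ such that, for all $K\ge1$ and $\varepsilon<\varepsilon_0$,
$$C_1(K^{-2}+\varepsilon^{2/3})\le R^{\mathrm M}_K(\varepsilon^2D)-R^*(\varepsilon^2D)\le C_2(K^{-2}+\varepsilon^{2/3}).$$
The same holds if only matched systems are allowed.

Thus order $\varepsilon^{-1/3}$ classes are necessary and sufficient for a loss of the optimal order. A fixed classifier has a loss bounded away from zero. This does not contradict [1, Corollary 6], where the class codes may adapt to the criteria within each class.

**Example 1.** Take the source of [1, Example 3] before quantization. It has two equally likely scalar Gaussian subsources with means $0.3$ and $0.7$ and variance $0.04$, and one criterion for each. As $\mu_0/\mu_1$ runs over $(0,\infty)$, the ratio $E[a_0/w]/E[a_1/w]$ varies continuously between the limits $(1+e^4)/2$ and $2/(1+e^4)$. Hence (A2) holds whenever $1/27\le D(0)/D(1)\le27$. If also $D(0)\ne D(1)$, then $\sigma$ is not constant. The natural two-class rule then has a non-vanishing loss, while the best classifiers lose $(C_*+o(1))\varepsilon^{2/3}$.

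### C. Classification of a Reproduction

A *two-stage system* applies one MSE codec to $X$ and obtains $Y_1$. Both terminals compute a label $c(Y_1)$ with finitely many values. The MSE codec of that label is applied to $X-Y_1$ and gives $Y_2$. The reproduction is $Y_1+Y_2$, and the rate is the sum of the mean rates of the two stages. The codecs need not be matched.

**Theorem 3.** Under (A1) and (A2), there are two-stage systems that meet (1) at rate $R^*(\varepsilon^2D)+O(\varepsilon)$.

The exponent in Theorem 1 is therefore a price of classifying the source itself. MSE codecs alone do not force it.

## IV. Proof Sketches

### A. Decomposition of the Loss

Define
$$R_0=-E\log p(X)-\frac k2E\log\big(2\pi e\,\varepsilon^2\sigma(X)^2\big).\tag{6}$$
The *excess* of a system is
$$\mathcal E=R-R_0+\frac{E[w(X)|X-Y|^2]}{2\varepsilon^2}-\frac k2 .$$
If a time sharing meets (1), its mean excess is at most its rate minus $R_0$. Equality holds when $E[w|X-Y|^2]=k\varepsilon^2$.

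A *reference family* assigns to each class a $C^1$ function $\sigma_u:\mathbb R^k\to[\sigma_-/2,2\sigma_+]$ with $|\nabla\sigma_u|\le P$, where $P$ does not depend on $u$ or $\varepsilon$. Given one, put
$$g_u(x)=\Pr[U=u]\int\varphi_{\varepsilon\sigma_u(x)}(x-y)\,Q_u(dy),\qquad \Gamma=E\log\frac{p(X)}{g_U(X)},$$
$$M(x)=\mathrm{KL}\big(W(\cdot|x)\,\big\|\,W_{Q_u,\,\varepsilon\sigma_u(x)}(\cdot|x)\big)\quad\text{for }x\in A_u .$$
We call $\Gamma$ the label term and $M\ge0$ the mismatch term.

**Lemma 3.** For any test channel $W$, with $R$ defined by the second formula in (2),
$$R+E\frac{|X-Y|^2}{2\varepsilon^2\sigma_U(X)^2}=-E\log p(X)-\frac k2E\log\big(2\pi\varepsilon^2\sigma_U(X)^2\big)+\Gamma+EM(X).\tag{7}$$
In particular, $\mathcal E=\Gamma+EM(X)$ when all $\sigma_u=\sigma$. Moreover, $R^*(\varepsilon^2D)=R_0+O(\varepsilon)$.

### B. Converse Parts

Fix disjoint closed cubes $Z_1,\dots,Z_J$, with $J=0$ allowed, and an edge direction $e_j$ of each. A *chord* of $Z_j$ is a maximal segment in it parallel to $e_j$. We write $\int dI$ for integration over chords with respect to transverse Lebesgue measure. For $k=1$ there is one chord.

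**Lemma 4.** Fix $\theta_j>0$, and suppose $p\sigma_u\ge\theta_j$ on $A_u\cap Z_j$ for all $u$ and $j$. For a chord $I$ of $Z_j$, put $\ell(u,I)=(\varepsilon\theta_j)^{-1}\int_{A_u\cap I}p$. Then, uniformly over classifiers and codebook distributions,
$$\Gamma\ge\sum_j\varepsilon\theta_j\int\sum_u\gamma(\ell(u,I))\,dI-O(\varepsilon^{0.7}).$$

For a modular system, define $\xi(x)=\log(s_{c(x)}/\sigma(x))\in(-\infty,\infty]$.

**Lemma 5.** Let all $\sigma_u=\sigma$. For every compact $Z$ and $\eta\in(0,1)$ there is $\xi_0>0$ with the following property. Along any sequence of modular systems with $\varepsilon\to0$ and $\limsup\Gamma\le0$,
$$M(x)\ge(1-\eta)k\min\{\xi(x)^2,\xi_0^2\}\tag{8}$$
holds on $Z$ outside a set whose measure tends to zero.

Suppose a class occupies length $b$ on a chord parallel to $\nabla\sigma$. Per unit probability, the two lemmas charge it about
$$\frac{\kappa\varepsilon\sigma}{b}+\frac{k|\nabla\log\sigma|^2b^2}{12}.$$
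Minimizing over $b$ leads to (4) and (5).

### C. Direct Parts

We use plates of thickness (5) with matched codecs. The test channels of these codecs are not known explicitly, yet we must know how they spread distortion within a class. We find this by applying (7) and Lemma 4 to a perturbed reference family. Time sharing then meets the constraints exactly. Theorem 3 follows from a direct computation with Gaussian second-stage codebooks.

## V. Conclusion

For smooth composite sources with a bounded ideal noise profile, we have found the leading term of the least loss of CTC coding with MSE codecs. The source and the criteria enter only through the dimension and $E|\nabla\sigma(X)|^{2/3}$. We have also found the order of the number of classes needed, and a two-stage architecture with a smaller loss. A closed form for $\kappa$ remains open, as do unbounded profiles and matrix-weighted distortion measures.

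## Appendix A: Proofs of Lemmas

Throughout the appendices, $d=\varepsilon^{3/4}$. For $a,b\in[\sigma_-/2,2\sigma_+]$, we have
$$\varphi_{\varepsilon a}\le C\varphi_{4\varepsilon\sigma_+},\qquad|\varphi_{\varepsilon a}-\varphi_{\varepsilon b}|\le C|a-b|\,\varphi_{4\varepsilon\sigma_+}.\tag{9}$$
Comparing $\sigma_u(x)$ with $\sigma_u(y)$ therefore gives
$$\int\varphi_{\varepsilon\sigma_u(x)}(x-y)\,dx\le1+\min\{C,\varepsilon P(y)\}.\tag{10}$$
We also use the following rigidity property of Gaussian mixtures.

**Lemma 6.** Let $\nu_n$ be finite measures on $\mathbb R^k$ and $f_n=\nu_n*\varphi$. Suppose $f_n(0)\to1$ and $\int_{|z|\le1}\operatorname{dist}(f_n(z),\{0,1\})\,dz\to0$. Then the measures $m_n(dy)=\varphi(y)\nu_n(dy)$ converge weakly to the law of $N$.

*Proof.* We have $f_n(z)=e^{-|z|^2/2}\int e^{z\cdot y}m_n(dy)$. The integrals of $f_n$ over the unit ball are bounded, so $\int e^{|y|/2}dm_n$ is bounded. Thus every subsequence has a further subsequence with a weak limit $m$. Along it, $f_n(z)\to e^{-|z|^2/2}\int e^{z\cdot y}dm$ for $|z|<1/2$. This limit is continuous, takes values in $\{0,1\}$ by Fatou's lemma, and equals $1$ at the origin. It is therefore identically $1$, so $m$ has the moment generating function of $N$ near the origin. ∎

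### A. Lemma 1

For probability measures $V$ and $Q$, the definition of $W_{Q,v}$ gives
$$\mathrm{KL}(V\|Q)+\int\frac{|x-y|^2}{2v^2}V(dy)=-\log(Q*\varphi_v)(x)-\frac k2\log(2\pi v^2)+\mathrm{KL}(V\|W_{Q,v}(\cdot|x)).\tag{11}$$

A minimizing $Q$ exists by vague compactness and Fatou's lemma, since normalizing a sub-probability measure only lowers the objective. Apply (11) to an arbitrary channel and its output law. It shows that $I(X;Y)+E|X-Y|^2/(2v^2)$ is at least the corresponding sum for the codec $(Q,v)$. Hence the codec is matched. Differentiating the objective from $Q$ toward a point mass at $y$ gives the stated inequality.

A channel as in part 2 minimizes $I(X;Y)+E|X-Y|^2/(2v^2)$ for some $v\in(0,\infty]$, by convexity of the RD function. Let $Q$ be its output law. If $v<\infty$, then (11) shows that $W_{Q,v}$ would be strictly better unless the two channels agree almost surely. If $v=\infty$, then $I(X;Y)=0$ and the channel is $Q$. ∎

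### B. Lemma 2

Let $Q^{(\ell)}$ attain (3). It is supported on $[0,\ell]$, because projection onto the interval improves it. Put $r_\ell=1_{[0,\ell]}/(Q^{(\ell)}*\varphi)$. This function is unique by strict convexity, and hence continuous in $(\ell,z)$ for $0\le z\le\ell$ by compactness. Lemma 1 and the semigroup property of Gaussians give
$$\int_0^\ell\log r_\ell=\gamma(\ell),\qquad r_\ell*\varphi_v\le1\quad(v\ge1).\tag{12}$$
Optimizing over the total mass shows that $\gamma(\ell)$ is also the minimum of $\int\Psi(1_{[0,\ell]},Q*\varphi)$ over all finite measures $Q$.

*Monotonicity.* The ratio $\gamma(\ell)/\ell$ is the least divergence of the uniform law on $[0,1]$ from a mixture of translates of $\varphi_{1/\ell}$. This set of mixtures grows with $\ell$.

*Upper bound.* Taking Lebesgue measure on $[0,\ell]$ for $Q$ gives
$$\limsup_{\ell\to\infty}\gamma(\ell)\le-2\int_0^\infty\log\Pr[N\le z]\,dz<0.96 .$$

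*Lower bound.* Let $g=Q^{(\ell)}*\varphi$ have maximum $e^a$. Since $(\log g)''\ge-1$, we have $|(\log g)'|\le\sqrt{2(a-\log g)}$. Put
$$\psi(b)=\min\{\Psi(0,b),\Psi(1,b)\}=b-(1+\log b)_+ .$$
The function $g$ vanishes at $\pm\infty$, so it crosses every level in $(0,e^a)$ at least twice. Hence
$$\gamma(\ell)\ge\int\psi(g)\ge2\int_{-\infty}^a\frac{\psi(e^v)\,dv}{\sqrt{2(a-v)}}=\sqrt{2\pi}\,e^a-\frac{4\sqrt2}{3}(1+a)_+^{3/2}.$$
By (3), $a\ge-\gamma(\ell)/\ell\to0$. On $a\ge0$ the right side is convex, with minimum $0.5825\ldots$ near $a=0.22$. Thus $\liminf\gamma(\ell)>0.58$.

*Convergence.* Choose $\ell_n\to\infty$ along which $\gamma$ tends to its lower limit. Let $Q_n$ be the minimizers and $g_n=Q_n*\varphi$. The cost is bounded while the length diverges. After a translation, we may therefore assume that the interval contains $[-1,1]$, that $g_n(0)\to1$, and that $\int_{-1}^1\Psi(1,g_n)\to0$. Lemma 6 applies to $Q_n$.

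Let superscripts $-$ and $+$ denote restriction to $(-\infty,0]$ and $(0,\infty)$, and put $\Delta_n^\pm=(\mathrm{Leb}^\pm-Q_n^\pm)*\varphi$. The distribution functions of $\varphi Q_n$ converge uniformly, and $\varphi(z-y)=e^{-z^2/2}e^{zy}\varphi(y)$. Hence, for some $\delta_n\to0$,
$$|\Delta_n^\pm(z)|\le\delta_ne^{-z^2/2}\quad\text{when }\pm z\le0 .$$
Considering the mass of $\varphi Q_n$ beyond $\pm1$ also gives $g_n(z)\ge0.1\,e^{|z|-z^2/2}$ for large $n$.

Now lengthen the interval by any $b>0$. Shift $Q_n^+$ to the right by $b$ and insert Lebesgue measure on $(0,b]$. For $z\le0$, the new mixture is $g_n(z)+\Delta_n^+(z)-\Delta_n^+(z-b)$. Its absolute change is at most $2\delta_ne^{-z^2/2}$, and its relative change is at most $20\delta_ne^{-|z|}$. The cost on $z\le0$ thus changes by $O(\delta_n)$, and the same holds on $z\ge b$. On $[0,b]$, the mixture is $1-\Delta_n^-(z)-\Delta_n^+(z-b)$ and costs $O(\delta_n)$. So $\gamma(\ell_n+b)\le\gamma(\ell_n)+O(\delta_n)$ uniformly in $b$, and the limit exists. ∎

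### C. Lemma 3

Apply (11) with $V=W(\cdot|x)$, $Q=Q_u$, and $v=\varepsilon\sigma_u(x)$ for $x\in A_u$. Adding $-\log\Pr[U=u]$ and averaging gives (7).

Let $Y$ meet (1). Use one class, with the law of $Y$ as codebook distribution and $\sigma$ as reference. Then $I(X;Y)-R_0\ge\Gamma\ge-\log\int g$. By (10),
$$\int g\le1+\varepsilon EP(X)+C\Pr[|X-Y|>1]=1+O(\varepsilon).$$
Conversely, $Y=X+\varepsilon\sigma(X)N$ meets (1), and
$$I(X;Y)\le-E\log p(Y)-\frac k2E\log(2\pi e\,\varepsilon^2\sigma(X)^2)=R_0+O(\varepsilon).\qquad∎$$

### D. Lemma 4

Choose $a>0$ so that $|\nabla\sigma_u|\le\varepsilon^{-1/20}$ on $\{|x|\le\varepsilon^{-a}+1\}$ for small $\varepsilon$. Let $Z_*$ be the set of $x$ with $|x|\le\varepsilon^{-a}$ at distance more than $2d$ from every cube.

We define a function $r^u$ that vanishes outside $A_u$. On a chord $I$ of $Z_j$, with coordinate $s$ along its line, put
$$T(s)=\frac1{\varepsilon\theta_j}\int_{-\infty}^sp\,1_{A_u\cap I},\qquad r^u(s)=r_{\ell(u,I)}(T(s))\quad\text{on }A_u\cap I .$$
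Put $r^u=1$ on $A_u\cap Z_*$, and $r^u=\varepsilon$ on the rest of $A_u$.

The map $T$ sends the measure $p\,1_{A_u\cap I}\,ds$ to $\varepsilon\theta_j$ times Lebesgue measure on $[0,\ell(u,I)]$. The set outside $Z_*$ and the cubes has probability $O(d)$. So (12) gives
$$E\log r^U(X)=\sum_j\varepsilon\theta_j\int\sum_u\gamma(\ell(u,I))\,dI-O(d\log(1/\varepsilon)).$$
By Jensen's inequality, $E\log r^U(X)-\Gamma\le\log\sum_u\int r^ug_u$. It remains to show that, for all $u$ and $y$,
$$\int r^u(x)\,\varphi_{\varepsilon\sigma_u(x)}(x-y)\,dx\le1+O(\varepsilon^{0.7}).\tag{13}$$

The set outside $Z_*$ and the cubes contributes $O(\varepsilon)$. By (12), $\int r_\ell\le C(\ell+1)$, so the integral of $r^u$ over the cubes is bounded. With (9), this shows that the region $|x-y|>d$ also contributes $O(\varepsilon)$.

Let $B$ be the ball of radius $d$ about $y$. It meets at most one of $Z_*,Z_1,\dots,Z_J$, and we may assume that it meets one in a point of $A_u$. Let $\bar\sigma$ and $\bar p$ be the maxima of $\sigma_u$ and $p$ on $B$. On $B$ we have
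$$\varphi_{\varepsilon\sigma_u(x)}\le(1+C\varepsilon^{0.7})\,\varphi_{\varepsilon\bar\sigma}.$$
This proves (13) if $B$ meets $Z_*$.

Suppose $B$ meets $A_u\cap Z_j$. Then $v=\bar p\bar\sigma/\theta_j\ge1$. Let $s_0$ be the projection of $y$ on the line of a chord $I$. On $A_u\cap I\cap B$,
$$|s-s_0|\ge\frac{\varepsilon\theta_j}{\bar p}|T(s)-T(s_0)|,\qquad ds\le(1+Cd)\frac{\varepsilon\theta_j}{\bar p}\,dT .$$
Therefore
$$\int_{I\cap B}r^u(s)\,\varphi_{\varepsilon\bar\sigma}(s-s_0)\,ds\le(1+Cd)\,(r_{\ell(u,I)}*\varphi_v)(T(s_0))\le1+Cd .$$
Integrating against the transverse Gaussian factor proves (13). ∎

### E. Lemma 5

*Step 1: Each $g_u$ is close to $p1_{A_u}$.* Let $B$ be a fixed ball and $q=\Pr[X\notin B]$. By (9) and (10), $\sum_u\int_Bg_u\le1+o(1)$ and $\sum_u\int g_u\le C$. The log-sum inequality outside $B$ gives
$$\sum_u\int_B\Psi(p1_{A_u},g_u)\le\Gamma+q+q\log(C/q)+o(1).$$
The left side increases with $B$, while $q\to0$ as $B$ grows. So the left side tends to zero for every $B$. By the lower bound on $\Psi$ and the Cauchy–Schwarz inequality, $\sum_u\int_B|g_u-p1_{A_u}|\to0$.

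For $x\in A_u\cap Z$, put
$$\omega(x)=\Big|\frac{g_u(x)}{p(x)}-1\Big|+\int_{|z|\le1}\Big|\frac{g_u}{p}-1_{A_u}\Big|\big(x+\varepsilon\sigma(x)z\big)\,dz .$$
The second term is at most $C$ times the average of $\sum_u|g_u-p1_{A_u}|$ over the ball of radius $\varepsilon\sigma_+$ about $x$. Hence $\int_Z\omega\to0$. It now suffices to find $\xi_0$ such that (8) holds whenever $\varepsilon$ and $\omega(x)$ are small enough.

*Step 2: The reference channel is nearly Gaussian.* Suppose there is no such $\xi_0$. Then there are systems and points $x_n\in Z$ with $\varepsilon_n\to0$, $\omega(x_n)\to0$, and
$$M(x_n)<(1-\eta)k\min\{\xi(x_n)^2,n^{-2}\}.\tag{14}$$
Write $x=x_n$ and $u=c(x)$. Let $\nu_n$ be the image of $\Pr[U=u]Q_u$ under $y\mapsto(y-x)/(\varepsilon\sigma(x))$, divided by $p(x)(\varepsilon\sigma(x))^k$. Uniformly in $|z|\le1$,
$$(\nu_n*\varphi)(z)=(1+o(1))\,\frac{g_u}{p}\big(x+\varepsilon\sigma(x)z\big)+o(1).$$
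Indeed, for $|y-x|\le d$ the two kernels have ratio $1+O(\varepsilon^{1/2})$, and for other $y$ both are $o(1)$.

Let $m_n$ be $\varphi\nu_n$ normalized to mass one. By Lemma 6, $m_n$ converges weakly to the law of $N$. In the rescaled coordinates, $m_n$ is the reference channel at $x$.

*Step 3: The cost of a wrong scale.* In the same coordinates, $W(\cdot|x)$ is the tilt $m_{n,\beta}\propto e^{-\beta|y|^2/2}m_n$ with $\beta=e^{-2\xi(x)}-1\ge-1$. The function $F_n(\beta)=\mathrm{KL}(m_{n,\beta}\|m_n)$ has derivative $\beta\operatorname{Var}_{m_{n,\beta}}(|y|^2/2)$. It is thus monotone on each side of zero, up to and including $\beta=-1$ by monotone convergence.

Clip $\xi(x_n)$ to $[-1/n,1/n]$. By (14), the clipped values $\xi_n\ne0$ and the corresponding $\beta_n$ satisfy $F_n(\beta_n)<(1-\eta)k\xi_n^2$. By Pinsker's inequality, $m_{n,\beta_n}$ also converges to the law of $N$.

Condition both measures on $|y|\le b$. The chain rule, and the derivative formula for the conditioned measures, give
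$$\liminf\frac{F_n(\beta_n)}{\beta_n^2}\ge\frac12\Pr[|N|\le b]\operatorname{Var}\big(|N|^2/2\ \big|\ |N|\le b\big).$$
The right side tends to $k/4$ as $b\to\infty$. Since $\beta_n^2/\xi_n^2\to4$, this is a contradiction. ∎

## Appendix B: Proof of Theorem 1

By Lemma 3, we may replace $R^*$ with $R_0$. Put $h=\varepsilon^{1/3}$ and fix a small $\eta>0$. In this appendix, estimates hold once $\varepsilon$ is small enough in terms of $\eta$. Constants in $O(\cdot)$ do not depend on $\eta$ unless marked.

Apply the Vitali covering theorem in the open set $\{\nabla\sigma\ne0\}$. It gives finitely many disjoint closed cubes $Z_j$ with the following properties. Let $p_j$, $\sigma_j$, and $\alpha_je_j$ be the values of $p$, $\sigma$, and $\nabla\log\sigma$ at the center of $Z_j$, with $\alpha_j>0$ and $|e_j|=1$.

1. The vector $e_j$ is an edge direction of $Z_j$.
2. On $Z_j$, we have $|p/p_j-1|\le\eta$, $|\sigma/\sigma_j-1|\le\eta$, and $|\nabla\log\sigma-\alpha_je_j|\le\eta^2\alpha_j$.
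3. The complement $Z_0$ of the cubes satisfies $\int_{Z_0}p|\nabla\sigma|\le\eta^2$.

Put $\theta_j=(1-\eta)^3p_j\sigma_j$ and $c_j=(9k\kappa^2/16)^{1/3}(\alpha_j\sigma_j)^{2/3}$. With Hölder's inequality on $Z_0$, these properties give
$$\sum_jc_jp_j|Z_j|=C_*+O(\eta).\tag{15}$$

### A. Direct Part

Let $b=(b_1,\dots,b_q)$ be a basis of the span of the $a_\lambda$, orthonormal for the inner product $E[\sigma^2fg]$. For $\tau\in\mathbb R^q$ with $|\tau|\le1$, put $\sigma^\tau=\sigma\exp(h\,\tau\cdot b)$. We build one matched system for each $\tau$.

*Step 1: The system.* Let $t_j=(6\kappa\sigma_j/(k\alpha_j^2))^{1/3}$, so that
$$\kappa\sigma_j/t_j=2c_j/3,\qquad k\alpha_j^2t_j^2/12=c_j/3 .$$
Tile $Z_j$ with congruent rectangular plates of thickness $(1+o(1))t_jh$ along $e_j$ and width $(1+o(1))t_jh/\eta$ in the other directions. Each plate is a class, and $s_u$ is the value of $\sigma^\tau$ at its center $x_u$.

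On $Z_0$, quantize $\log\sigma^\tau$ uniformly with step $\eta h$ and an offset chosen below. Each quantizer cell gives a class, and $\log s_u$ is its midpoint. Every class receives the matched codec of Lemma 1 at scale $\varepsilon s_u$.

Write $\xi=\zeta+h\,\tau\cdot b$, where $\zeta(x)=\log(s_{c(x)}/\sigma^\tau(x))$. On $Z_0$ we have $|\zeta|\le\eta h$. On a plate,
$$\zeta(x)=-\alpha_je_j\cdot(x-x_u)+O(\eta\alpha_jt_jh).$$
The linear term has mean zero on the plate and mean square $(1+o(1))\alpha_j^2t_j^2h^2/12$. By (15) and the uniform continuity of $pb_i\sigma^2$ on the cubes,
$$kE\zeta^2=(C_*/3+O(\eta))h^2,\qquad E[b_i\sigma^2\zeta]=O(\eta h),\qquad\sup|\xi|=O_\eta(h).\tag{16}$$

*Step 2: The label term.* Let $\Gamma_0$ be the label term for the constant reference family $\sigma_u\equiv s_u$. By the choice of codecs,
$$\Gamma_0=\sum_u\min_Q\int\Psi(p1_{A_u},Q*\varphi_{\varepsilon s_u}),$$
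where $Q$ ranges over finite measures. We show that, for a suitable offset,
$$\Gamma_0\le(2C_*/3+O(\eta))h^2.\tag{17}$$

Consider a plate $A\subset Z_j$ with sides $\varepsilon s_u\ell_1,\dots,\varepsilon s_u\ell_k$. Let $Q^0$ be the product of the measures $Q^{(\ell_i)}$, rescaled to lie on $A$ and have mass $|A|$. Put $g^0=Q^0*\varphi_{\varepsilon s_u}$. By Lemma 2,
$$\int\Psi(1_A,g^0)=|A|\sum_i\frac{\gamma(\ell_i)}{\ell_i}=(1+O(\eta))\,\frac23c_jh^2|A| .$$

Let $X'$ be uniform on $A$, and let $Y'$ be its output under $W_{Q^0,\varepsilon s_u}$. Compare their law with the law under which $Y'\sim Q^0/|A|$ and $X'=Y'+\varepsilon s_uN$. The divergence is $\sum_i\gamma(\ell_i)/\ell_i\le1$. The Donsker–Varadhan inequality therefore gives $E|X'-Y'|=O(\varepsilon)$.

Take $Q=pQ^0$. By Jensen's inequality, for $x\in A$,
$$\log\frac{p(x)}{(Q*\varphi_{\varepsilon s_u})(x)}\le-\log g^0(x)+E[\log p(x)-\log p(Y')\mid X'=x].$$
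Let $\tilde p$ be $p$ composed with the projection onto $Z_j$. It is Lipschitz, so $\int p\,dQ^0=\int\tilde pg^0+O_\eta(\varepsilon|A|)$. Combining these estimates,
$$\int\Psi(p1_A,Q*\varphi_{\varepsilon s_u})\le\int\tilde p\,\Psi(1_A,g^0)+O_\eta(\varepsilon|A|).$$
Since $\tilde p\le(1+\eta)p_j$, the plates contribute at most $(2C_*/3+O(\eta))h^2$ in total.

For a class in $Z_0$, take $Q$ with density $p1_{A_u}$. Its cost is $\int_{A_u}p\log(p/(Q*\varphi_{\varepsilon s_u}))$. Let $L(x)$ be the maximum of $|\nabla\log\sigma^\tau|$ within distance $d$ of $x$. Let $\Delta(x)$ be the distance from $\log\sigma^\tau(x)$ to the nearest threshold. The open ball about $x$ of radius
$$\min\{d,\ \operatorname{dist}(x,\cup_{j\ge1}Z_j),\ \Delta(x)/L(x)\}$$
lies in the class of $x$. The function $F(r)=-\log\Pr[2\sigma_+|N|\le r]$ is decreasing and integrable on $(0,\infty)$. Restricting the convolution to this ball gives
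$$\log\frac{p(x)}{(Q*\varphi_{\varepsilon s_u})(x)}\le dP(x)+F\Big(\frac d\varepsilon\Big)+F\Big(\frac{\operatorname{dist}(x,\cup_{j\ge1}Z_j)}\varepsilon\Big)+F\Big(\frac{\Delta(x)}{\varepsilon L(x)}\Big).$$
The first three terms integrate to $O_\eta(d)$ against $p1_{Z_0}$. Under a uniformly random offset, $\Delta(x)$ is uniform on $[0,\eta h/2]$. So for some offset the last term integrates to at most
$$\frac{C\varepsilon}{\eta h}\int_{Z_0}pL.\tag{18}$$
This is $O(\eta h^2)$ by dominated convergence and property 3, which proves (17).

*Step 3: The distortion within classes.* Put
$$\rho(x)=E[|X-Y|^2\mid X=x]/(\varepsilon s_{c(x)})^2 .$$
For the constant reference family we have $M=0$, and (7) reads
$$R+\tfrac12E\rho=-E\log p-\tfrac k2E\log(2\pi\varepsilon^2s_U^2)+\Gamma_0.\tag{19}$$

Let $f_u$ be $C^1$ functions with $|f_u|\le C$ and $|\nabla f_u|\le P$. Write $f(x)=f_{c(x)}(x)$, and suppose $\sup|f|\to0$ and $Ef^2=O(h^2)$. We claim that
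$$E[f\,(\rho-k)]=O(\sqrt\eta\,h^2).\tag{20}$$

For $\delta=\pm\sqrt\eta$, the functions $\sigma_u=s_u(1+\delta f_u)^{-1/2}$ form a reference family. Call its label term $\Gamma_\delta$. Since $\sigma_u/\sigma\to1$ uniformly on $A_u$, Lemma 4 applies. Almost every chord of $Z_j$ crosses $(1+o(1))/(t_jh)$ plates per unit length, and for each of them $\ell(u,I)\to\infty$. Hence
$$\Gamma_\delta\ge(2C_*/3-O(\eta))h^2 .$$
Subtract (19) from (7) for this family. Using $M\ge0$, the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and (17), we get
$$\delta E[f(\rho-k)]\ge-k\delta^2Ef^2-2(\Gamma_0-\Gamma_\delta)\ge-O(\eta h^2).$$
The two signs of $\delta$ give (20).

*Step 4: Rate and constraints.* By (19),
$$\mathcal E=\Gamma_0+\frac k2E[e^{2\xi}-1-2\xi]+\frac12E[(e^{2\xi}-1)(\rho-k)].$$
Apply (16), (17), and (20) with $f_u=s_u^2/\sigma^2-1$. This gives
$$\mathcal E\le\big(C_*+O(\sqrt\eta+|\tau|)\big)h^2.\tag{21}$$
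Next apply (20) with $f_u=hs_u^2b_i$. With (16) and orthonormality,
$$\begin{aligned}\varepsilon^{-2}E[b_i(X)|X-Y|^2]-kE[b_i\sigma^2]&=kE[b_i\sigma^2(e^{2\xi}-1)]+O(\sqrt\eta\,h)\\&=2kh\big(\tau_i+O(\sqrt\eta)\big).\end{aligned}\tag{22}$$

Let $\tau$ run over the $2q$ signed coordinate vectors of length $C_0\sqrt\eta$, where $C_0$ is a large constant independent of $\eta$. Every nonzero linear functional is then positive on one of the resulting vectors (22). Hence the origin lies in their convex hull.

The corresponding time sharing has $E[a_\lambda|X-Y|^2]=k\varepsilon^2E[a_\lambda\sigma^2]$ for every $\lambda$. It meets (1) and has $E[w|X-Y|^2]=k\varepsilon^2$. By (21), its rate is at most $R_0+(C_*+O(\sqrt\eta))h^2$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

### B. Converse Part

If a time sharing meets (1) at rate $R$, one of its systems has $\mathcal E\le R-R_0$. It thus suffices to prove $\liminf\mathcal E/h^2\ge C_*$ along any sequence of modular systems with $\varepsilon\to0$. We may assume that $\mathcal E\le Ch^2$.

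Use the reference family $\sigma_u=\sigma$. Then $\Gamma\le\mathcal E$, so Lemma 5 applies to the union of the cubes. Let $G$ be the set where (8) holds.

Fix a chord $I$ of $Z_j$ and a class $u$. Put $A=A_u\cap I\cap G$ and $\beta_j=(1-\eta)^4c_jp_jh^2$. We claim that, for small $\varepsilon$ and uniformly in $u$ and $I$,
$$\varepsilon\theta_j\gamma(\ell(u,I))+\int_ApM\ge\beta_j|A|.\tag{23}$$
Choose $\ell_0$ so that $\gamma(\ell)\ge(1-\eta)\kappa$ for $\ell\ge\ell_0$.

If $\ell(u,I)<\ell_0$, then Lemma 2 shows that the first term is at least $(\gamma(\ell_0)/\ell_0)\int_Ap$. This proves (23), because $\beta_j\to0$.

Let $\ell(u,I)\ge\ell_0$, and put $\chi=(1-\eta)^2kp_j$. For small $\varepsilon$ we have $\beta_j\le\chi\xi_0^2$. By (8),
$$pM-\beta_j\ge-(\beta_j-\chi\xi^2)_+\quad\text{on }A.$$
The right side vanishes if $s_u=\infty$. Otherwise, $\log s_u-\log\sigma$ decreases along $I$ at rate at least $(1-\eta)\alpha_j$. In both cases,
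$$\int_A(pM-\beta_j)\ge-\frac{1}{(1-\eta)\alpha_j}\cdot\frac{4\beta_j^{3/2}}{3\sqrt\chi}=-\varepsilon\theta_j(1-\eta)\kappa .$$
This proves (23).

Sum (23) over $u$, integrate over chords, and sum over $j$. Lemmas 3 and 4 give
$$\mathcal E\ge(1-\eta)^4h^2\sum_jc_jp_j|Z_j\cap G|-O_\eta(\varepsilon^{0.7}).$$
Here $|Z_j\cap G|\to|Z_j|$ and $\varepsilon^{0.7}=o(h^2)$. By (15), $\liminf\mathcal E/h^2\ge C_*-O(\eta)$. Let $\eta\to0$. ∎

## Appendix C: Proof of Theorem 2

### A. Direct Part

Fix a small $\eta$. Repeat Appendix B-A with no cubes and with any $h\in[\varepsilon^{1/3}/\eta,h_0]$, where $h_0$ is a small constant. There are at most $C_\eta/h$ classes.

Property 3 of the cubes is now unavailable, but it is not needed. We have $\int pL=O(1)$ and $\varepsilon\le\eta^3h^3$, so (18), $d$, and $\varepsilon^{0.7}$ are all $O(\eta^2h^2)$. Lemma 4 with $J=0$ gives $\Gamma_\delta\ge-O(\varepsilon^{0.7})$. Thus (16), (17), and (20)–(22) hold with $C_*$ replaced by $0$. We obtain a time sharing of matched systems that meets (1) at rate $R_0+O(h^2)$.

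Take $h=\max\{\varepsilon^{1/3}/\eta,\ C_\eta/K\}$. This proves the bound for $K\ge C_\eta/h_0$. For smaller $K$, use one class, coded on its MSE RD curve at a sufficiently small constant multiple of $\varepsilon^2$. It meets (1) because the $a_\lambda$ are bounded, and its rate is $R_0+O(1)$.

### B. Converse Part

By Lemma 3, it suffices to bound the excess of each system. Suppose there are systems with at most $K_n$ classes, $\varepsilon_n\to0$, and
$$\limsup\frac{\mathcal E}{K_n^{-2}+\varepsilon_n^{2/3}}\le0 .$$
Then $\limsup\Gamma\le0$ for the reference family $\sigma_u=\sigma$. Apply Lemma 5 with $\eta=1/2$ to a cube along whose chords $\log\sigma$ has slope at least $\alpha>0$.

On each chord, the set where $|\xi|<\delta/K_n$ has length at most $2\delta/\alpha$, because there are at most $K_n$ scales $s_u$. Fix $\delta\le\xi_0$ so that this is at most half the chord. Then $EM\ge c_0K_n^{-2}$ for large $n$ and some $c_0>0$.

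Lemma 4 with $J=0$ now gives $\mathcal E\ge c_0K_n^{-2}-O(\varepsilon_n^{0.7})$. Appendix B-B gives $\mathcal E\ge(C_*-o(1))\varepsilon_n^{2/3}$, and $C_*>0$. Adding the two bounds yields a contradiction. ∎

## Appendix D: Proof of Theorem 3

*First stage.* Let $s_0=2\sigma_+$. Use the codec with codebook density $p$ and scale $\varepsilon s_0$, and put $V=(X-Y_1)/(\varepsilon s_0)$.

For a translate $p_z$ of $p$,
$$\mathrm{KL}(p\|p_z)\le\int(p-p_z)\log\frac p{p_z}\le\int(p+p_z)\Big(\log\frac p{p_z}\Big)^2\le|z|^2P(z).$$
By convexity, $\mathrm{KL}(p\|p*\varphi_{\varepsilon s_0})=O(\varepsilon^2)$. This is also the divergence of the law of $(Y_1,V)$ from $p\times\varphi$. Apply the Donsker–Varadhan inequality to $\pm\varepsilon f(Y_1)(|V|^2-k)$. It gives, uniformly over $|f|\le C$,
$$E[f(Y_1)(|V|^2-k)]=O(\varepsilon).\tag{24}$$
By (11) and (24), the first-stage rate is $-E\log p(X)-\frac k2\log(2\pi e\,\varepsilon^2s_0^2)+O(\varepsilon)$.

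By (A1), $e^{-P}\le p\le P$. The upper bound holds because $p$ integrates to one and changes by a bounded factor on a ball of radius $1/P(x)$ about $x$. Hence
$$E\big[e^{|V|^2/4}\mid X=x\big]=2^{k/2}\frac{(p*\varphi_{\sqrt2\varepsilon s_0})(x)}{(p*\varphi_{\varepsilon s_0})(x)}\le e^{P(x)} .$$
So all moments of $V$ are bounded uniformly in $\varepsilon$. In the expectations below, we may therefore exchange $X$ and $Y_1$ as arguments of $a_\lambda$ and $\sigma$ with error $O(\varepsilon)$.

*Second stage.* Let the label $s=s(Y_1)$ be $(1-C_0\varepsilon)\sigma(Y_1)$ rounded down to a multiple of $\varepsilon$, where $C_0$ is a constant. Put $\alpha=1-s^2/s_0^2$. Use the codec with codebook distribution $\mathcal N(0,\alpha\varepsilon^2s_0^2I)$ and scale $\varepsilon s$. On input $r$, its output is $\mathcal N(\alpha r,\alpha\varepsilon^2s^2I)$. Given $(X,Y_1)$, its rate and squared error are respectively
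$$k\log\frac{s_0}s+\frac\alpha2(|V|^2-k)\qquad\text{and}\qquad\varepsilon^2s^2\big(k+(1-\alpha)(|V|^2-k)\big).$$
By (24),
$$E[a_\lambda(X)|X-Y|^2]=\varepsilon^2\big((1-C_0\varepsilon)^2kE[a_\lambda\sigma^2]+O(\varepsilon)\big),$$
where the error constant does not depend on $C_0$ for small $\varepsilon$. So (1) holds if $C_0$ is large enough. By (24) again, the total rate is $R_0+O(\varepsilon)$. Lemma 3 completes the proof. ∎
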